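\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\obs}{obs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Quantum Maximum Entropy Inference Is Hard\\ at Every Fixed Order of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a Gibbs distribution from its sufficient statistics is NP-hard. For classical lattice models, the difficulty disappears once marginals of a somewhat larger, fixed order are supplied. We prove that no fixed order does this for quantum Hamiltonians. For every $r$ there is a constant temperature at which it is NP-hard to estimate the coefficients, lying in $[-1,1]$, of a three-local Hamiltonian on the square lattice to within $0.49$, given all $r$-body marginals of its $n$-qubit Gibbs state to $n^{\Omega(1)}$ bits. At a temperature independent of $r$, the same holds for a constant accuracy depending on $r$. We also prove, without complexity assumptions, that in both regimes the marginals must be known to inverse polynomial precision. Thus the order of the observables used in efficient Hamiltonian learning has to grow both with the inverse temperature and with the inverse accuracy. This answers a question of Chen, Anshu, and Nguyen for algorithms that access the state through expectation values. The main technical step is a monodromy argument producing a ring of qubits whose temperature can be concealed from all $r$-body observables.
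\end{abstract}

\section{Introduction}

Maximum entropy inference asks for the parameters of the Gibbs distribution that has prescribed local averages. This problem is called the \emph{backward mapping}, and computing the averages from the parameters is called the \emph{forward mapping}. The averages of the terms of the Hamiltonian determine the parameters uniquely, but finding them is NP-hard \citep{Mon15,BGS14}.

Classically there is a simple way around this obstacle. The conditional distribution of a spin given its neighbors reveals every interaction containing that spin. On a lattice, marginals of a fixed order therefore give the Hamiltonian in linear time. The order depends on the lattice, and not on the temperature or the accuracy. This principle underlies efficient learning of graphical models \citep{BMS13}. \citet{JSV26} recently studied which orders suffice for general Ising models.

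For quantum systems, \citet{AAKS21} proved that the averages of the terms determine a lattice Hamiltonian with polynomial stability. \citet{GJW24} used this bound to analyze quantum iterative scaling, which solves the backward mapping by repeated calls to a forward mapping oracle. They raised the question of removing that oracle. The averages of the terms suffice for efficient learning at high temperature \citep{HKT22} and on chains (arXiv:2612.29316). Polynomial-time algorithms at all temperatures were found by \citet{BLMT24} and \citet{Nar24}, and nearly optimal ones on lattices by \citet{CAN25}, \citet{Ber26}, and \citet{Yan26}.

All of these general algorithms use observables whose size grows with the inverse temperature $\beta$ and the inverse accuracy $1/\eps$. For example, \citet{Yan26} measures balls of radius $O(\beta^2+\beta\log(1/\eps))$. \citet{CAN25} asked whether nearly optimal sample and time complexity is possible with measurements on $O(1)$ sites, as it is classically. \citet{Yan26} asked whether different measurement radii can be separated information-theoretically.

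We settle both questions for algorithms whose input consists of approximate expectation values. The paper has three contributions, which we describe in turn.

\paragraph{Hardness at Every Order.}
Fix any $r$, and give the algorithm the marginals on all sets of $r$ qubits, adjacent or not, with error $2^{-n^{c}}$. Theorem~\ref{thm:hard} shows that the backward mapping remains NP-hard on the square lattice. At a sufficiently low constant temperature, it is hard even to tell whether one specified coefficient has modulus close to $0$ or close to $1$. Unless $\mathrm P=\mathrm{NP}$, no efficient processing of bounded-order marginals can replace the oracle in quantum iterative scaling. The instances have only a constant number of non-diagonal terms. Without those terms they would be easy.

\paragraph{Instability at Every Order.}
Theorem~\ref{thm:unstable} gives two Hamiltonians that differ by a constant in one coefficient, although all their $r$-body expectation values agree to within $n^{-c}$. At the higher order used by \citet{CAN25}, a precision independent of $n$ is enough, and this is why $O(\log n)$ copies suffice there. So the two drawbacks of maximum entropy inference, its running time and its need for polynomial precision, both persist at every fixed order.

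\paragraph{Concealing a Temperature.}
The main technical contribution is a ring of qubits threaded by a magnetic flux, which is the sum of many classically controlled phases. We show that the ground states at a few flux values already span all low-order statistics of all eigenstates at all flux values. The proof uses the monodromy of the eigenvalues as functions of complex couplings. It follows that a change of temperature can be compensated \emph{exactly}, on all $r$-body observables, by a change in the distribution of the flux.

A classical Ising system then generates one of two flux distributions, according to whether a formula is satisfiable, without revealing which. This part draws on earlier ideas. Bits are stored in low-temperature phases, as in \citet{Sly10}. They are secret-shared following \citet{ISW03}, and parities are checked privately following \citet{Cha88}. Locally simulatable witnesses were used by \citet{BG22} to prove hardness of deciding whether marginals are consistent. Here the marginals always come from a Gibbs state at constant temperature, and the difficulty lies in finding its Hamiltonian.

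\section{Preliminary}

We place four qubits at each site of a finite square in $\Z^2$ and think of them as four layers. The total number of qubits is $n$. A \emph{lattice Hamiltonian} is
\[
H(\mu)=\sum_{j=1}^m\mu_jH_j,\qquad \mu\in[-1,1]^m,
\]
where the $H_j$ are the non-identity Pauli strings of weight at most three whose support has diameter at most six. Its Gibbs state is $\xi_{H(\mu)}=e^{-\beta H(\mu)}/\tr e^{-\beta H(\mu)}$. We take $\beta$ rational and ignore multiples of the identity in Hamiltonians.

For a qubit, write $\sigma^+=|1\rangle\langle0|$, $\sigma^-=|0\rangle\langle1|$, and $\hat n=|1\rangle\langle1|$. A bit $a$ is identified with the sign $(-1)^a$ when it is used as a classical spin. For spins $\sigma$ and a set $A$, put $\sigma_A=\prod_{u\in A}\sigma_u$.

A \emph{constraint system} consists of Boolean variables and of constraints, each an arbitrary predicate of at most three variables. Its size is the larger of the numbers of variables and constraints.

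A \emph{noise matrix} on $\{0,1\}^L$ is a matrix
\[
N=\bigotimes_{j=1}^L\begin{pmatrix}1-\delta_j&\delta_j\\ \delta_j&1-\delta_j\end{pmatrix},\qquad 0\le\delta_j<\tfrac12 .
\]
Each row of $N^{-1}$ has sum $1$ and absolute sum $\Gamma(N)=\prod_j(1-2\delta_j)^{-1}$. For a positive vector $v$, every entry of $N^{-1}v$ is thus at least $\frac{\Gamma+1}{2}\min v-\frac{\Gamma-1}{2}\max v$. Hence
\begin{equation}\label{eq:positive}
\Gamma(N)\le e^{a}\quad\text{and}\quad\frac{\max v}{\min v}<\coth\frac a2
\qquad\Longrightarrow\qquad N^{-1}v>0 .
\end{equation}

\section{Inference from Bounded-Order Marginals}

The \emph{inference problem} of order $r$, tolerance $\tau$, and accuracy $\eps$ at inverse temperature $\beta$ is the following.
\begin{quote}
\textbf{Input:} numbers $\alpha_P$, one for each Pauli string $P$ of weight at most $r$, such that $|\alpha_P-\tr(P\xi_{H(\mu)})|\le\tau$ for an unknown lattice Hamiltonian $H(\mu)$.

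\textbf{Output:} a vector $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\eps$.
\end{quote}
For $r\ge3$, the state $\xi_{H(\mu)}$ has maximum entropy among all states with its $r$-body marginals. For fixed $\beta$ and $\eps$, the problem is then solvable in principle at an inverse polynomial tolerance \citep{AAKS21}. If $r$ is large enough in terms of $\beta$ and $\eps$, it is solvable in polynomial time at a tolerance independent of $n$ \citep{CAN25}.

\begin{theorem}\label{thm:hard}
There are absolute constants $\beta_0,c>0$ and positive functions $\beta_1(r,\eps)$ and $\eps_1(r)$ with the following property. Fix $r\ge3$, and fix $\beta$ and $\eps>0$ satisfying one of the conditions
\begin{itemize}
\item[\textup{(A)}] $\eps<1/2$ and $\beta\ge\beta_1(r,\eps)$;
\item[\textup{(B)}] $\beta\ge\beta_0$ and $\eps\le\eps_1(r)/\beta$.
\end{itemize}
Then the inference problem of order $r$, tolerance $2^{-n^c}$, and accuracy $\eps$ is NP-hard under a deterministic polynomial-time reduction making one query.
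\end{theorem}

\begin{theorem}\label{thm:unstable}
Under either condition of Theorem~\ref{thm:hard}, for infinitely many $n$ there are lattice Hamiltonians $H(\mu^0)$ and $H(\mu^1)$ on $n$ qubits with $\|\mu^0-\mu^1\|_\infty>2\eps$ and
\[
\bigl|\tr(P\xi_{H(\mu^0)})-\tr(P\xi_{H(\mu^1)})\bigr|\le n^{-c}
\]
for every Pauli string $P$ of weight at most $r$. In particular, no algorithm solves the inference problem at tolerance $n^{-c}$, whatever its running time.
\end{theorem}

Let $r^*(\beta,\eps)$ be the least order at which the problem has a polynomial-time algorithm for some inverse polynomial tolerance. It is finite by the results cited above. If $\mathrm P\ne\mathrm{NP}$, Theorem~\ref{thm:hard} gives
\[
\lim_{\beta\to\infty}r^*(\beta,\eps)=\infty\quad(\eps<\tfrac12),
\qquad
\lim_{\eps\to0}r^*(\beta,\eps)=\infty\quad(\beta\ge\beta_0).
\]
For diagonal lattice Hamiltonians, the same quantity is bounded by an absolute constant.

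\section{Hardness and Instability}

This section states three constructions, proved in the appendices, and derives the two theorems from them.

The first construction is the quantum one. It has $L$ ring qubits, indexed cyclically, and $L$ control bits $s_j$. For a root of unity $\omega$, integers $a_j$, complex numbers $t_j$, and real numbers $h_j,g,\gamma$, let
\begin{equation}\label{eq:ring}
K(s)=-\sum_{j=1}^L\bigl(t_j\omega^{a_js_j}\sigma^+_{j+1}\sigma^-_j+\mathrm{h.c.}\bigr)
+\sum_{j=1}^Lh_j\hat n_j+g\,\hat n_1\hat n_2+\gamma X_1 .
\end{equation}
The operator $K=\sum_s|s\rangle\langle s|\otimes K(s)$ is three-local. At positive temperature, the controls will be noisy copies of intended values $x_j$. For a noise matrix $N$, a number $\lambda>0$, and a real function $v$ on $\{0,1\}^L$, define
\[
\Omega(\lambda,v)=\sum_{x,s}(N^{-1}v)(x)\,N(x,s)\;|x,s\rangle\langle x,s|\otimes e^{-\lambda K(s)} .
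\]
\emph{Position} $j$ consists of $x_j$, $s_j$, and ring qubit $j$. We call $(\lambda_0,v_0)$ and $(\lambda_1,v_1)$ \emph{$r$-matched} if, for every $N$, the operators $\Omega(\lambda_0,v_0)$ and $\Omega(\lambda_1,v_1)$ have the same reduction to every set of at most $r$ positions.

\begin{proposition}[Flux ring]\label{prop:ring}
For every $r\ge1$ and $\eps<1/2$ there is a ring \eqref{eq:ring} whose Pauli coefficients lie in $[-1,1]$, one of them having modulus greater than $2\eps$, with these properties.
\begin{itemize}
\item[\textup{(a)}] There is an integer $\lambda_*$ such that, whenever $\lambda_*\le\lambda_0\le\lambda_1$, there are $r$-matched pairs $(\lambda_b,v_b)$, $b=0,1$, with $v_b>0$ and $\max v_b/\min v_b\le3e^{\lambda_1/2}$.
\item[\textup{(b)}] For every $\zeta>0$ there are rational $0<\lambda_0<\lambda_1<1$ and $r$-matched pairs $(\lambda_b,v_b)$ with $v_b>0$ and $\max v_b/\min v_b\le1+\zeta$.
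\end{itemize}
For fixed rational $\lambda_0,\lambda_1$, the $v_b$ can be computed to $k$ bits in time polynomial in $k$.
\end{proposition}

The second construction hides a computation from any fixed number of probes.

\begin{proposition}[Private constraints]\label{prop:private}
Fix $R\ge1$. From a Boolean circuit with an accept bit and some output bits, one can construct in polynomial time a constraint system of size linear in that of the circuit, whose variables include the outputs, with these properties.
\begin{itemize}
\item[\textup{(a)}] Each solution determines an accepted input and contains its correct outputs. Every accepted input arises from the same positive number of solutions.
\item[\textup{(b)}] For every set $V$ of at most $R$ variables there is a set $T$ of at most $R$ outputs, including the outputs in $V$, such that the following holds. In a uniform solution with a given input, the law of the variables in $V$ depends on that input only through the outputs in $T$. This law is computable in polynomial time.
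\end{itemize}
\end{proposition}

The third realizes a constraint system on the lattice at constant temperature. From now on, implicit constants may depend on $r,\eps,L,\beta$, but not on the size of the instance.

\begin{proposition}[Lattice realization]\label{prop:lattice}
There is an absolute constant $\beta_0\ge1$ such that the following holds for fixed $r$, $L$, $\beta\ge\beta_0$ and all large $S$. Take a satisfiable constraint system of size at most $S$, with $L$ distinguished variables $x_1,\dots,x_L$ and fields $\eta_v\in[-\frac14,\frac14]$. Let $\mathcal D$ be the law on solutions $z$, written as signs, proportional to $\prod_v(1+\eta_vz_v)$.

There is a diagonal lattice Hamiltonian on $n=\Theta(S^{10})$ qubits, with Gibbs distribution $\pi$ and distinguished spins $s_1,\dots,s_L$, and there is a noise matrix $N$, with these properties.
\begin{itemize}
\item[\textup{(a)}] Cyclically consecutive spins $s_j$ are at distance at most six, and the site of each contains an idle qubit. The lattice, these sites, and $N$ depend only on $S,L,\beta$. Moreover, $\Gamma(N)\le\exp(C_Le^{-2\beta})$, where $C_L$ depends only on $L$.
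\item[\textup{(b)}] For each set $A$ of at most $r$ spins there are a set $V$ of at most $4r$ variables and a function $F_A=O(1)$, with $F_\emptyset=1$, such that for every $\phi$ with $|\phi|\le1$,
\[
\E_\pi[\sigma_A\,\phi(s)]=\E_{z\sim\mathcal D,\ s\sim N(x,\cdot)}\bigl[F_A(z_V,s_V)\,\phi(s)\bigr]+O(2^{-S}).
\]
Here $s_V=(s_j)_{x_j\in V}$. Setting the fields to zero leaves $V$ unchanged and changes $F_A$ by $O(\max_v|\eta_v|)$.
\item[\textup{(c)}] For zero fields, $N$, $V$, and $F_A$ are computable, with error $O(2^{-S})$, in time polynomial in $S$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first fix the ring, using Proposition~\ref{prop:ring} at order $5r$. Let $\mu_*$ be its large coefficient.

Under condition (A), use part (a) with $\lambda_0=\lambda_*$ and $\lambda_1=\beta$. For large $\beta$ we have $3e^{\beta/2}<\coth(C_Le^{-2\beta}/2)$ and
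\begin{equation}\label{eq:gap}
(\lambda_1-\lambda_0)|\mu_*|/\beta>2\eps .
\end{equation}
These requirements, with $\beta\ge\max(\beta_0,\lambda_*)$, define $\beta_1(r,\eps)$. Under condition (B), take a ring with $|\mu_*|>1/2$ and use part (b) with $1+\zeta<\coth(C_Le^{-2\beta_0}/2)$. Then \eqref{eq:gap} holds with $\eps_1(r)=(\lambda_1-\lambda_0)/4$. In both cases, \eqref{eq:positive} shows that $w_b\propto N^{-1}v_b$ defines a probability distribution for the matrix $N$ of Proposition~\ref{prop:lattice}.

Let $\varphi(u)$ be a 3-CNF formula of length $\kappa$. We may assume that $\kappa$ is large and that $\varphi(0)=0$. Consider a circuit with inputs $u$ and $u',\rho\in\{0,1\}^\kappa$. It accepts when $\varphi(u)=1$ or $(u,u')=(0,0)$. It outputs $x\in\{0,1\}^L$, obtained by comparing $\rho$ with a table of thresholds, so that for uniform $\rho$ the law of $x$ is within $O(2^{-\kappa})$ of $w_{\varphi(u)}$. Apply Proposition~\ref{prop:private} with $R=4r$. The resulting system has size at most $S=\Theta(\kappa)$, where $S\ge\kappa$ can be fixed before the thresholds are known. We can therefore compute $N$, then the thresholds, and then the system.

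Let $b=1$ if $\varphi$ is satisfiable and $b=0$ otherwise. A uniform accepted input has $\varphi(u)=b$ except with probability at most $2^{-\kappa}$, because each satisfying assignment comes with $2^\kappa$ values of $u'$. So in a uniform solution, $x$ has law within $O(2^{-\kappa})$ of $w_b$.

Take the Hamiltonian of Proposition~\ref{prop:lattice} with zero fields. Add $(\lambda_b/\beta)K$, with the spins $s_j$ as controls and the idle qubits at their sites as the ring. The result is a lattice Hamiltonian $H_\varphi$ in which one specified coefficient equals $\lambda_b\mu_*/\beta$. By \eqref{eq:gap}, an $\eps$-accurate estimate of this coefficient reveals $b$.

It remains to compute the marginals of $H_\varphi$ without knowing $b$. A Pauli string with an $X$ or $Y$ outside the ring has expectation zero. Any other string of weight at most $r$ is $Z_A\otimes O$, with $O$ on the ring, and
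\begin{equation}\label{eq:ratio}
\tr\bigl((Z_A\otimes O)\,\xi_{H_\varphi}\bigr)
=\frac{\E_\pi\bigl[\sigma_A\tr(Oe^{-\lambda_bK(s)})\bigr]}{\E_\pi\bigl[\tr e^{-\lambda_bK(s)}\bigr]} .
\end{equation}
The ring has constant size, so the traces are bounded and the denominator is bounded below. Apply Proposition~\ref{prop:lattice}(b) to the numerator and the denominator. By Proposition~\ref{prop:private}(b), the conditional expectation of $F_A$ given the circuit input and $s$ is a function $\widetilde F_A(x_T,s_T)$ with $|T|\le4r$. This function is computable without knowing $b$. Regarding it as a diagonal operator, we find that \eqref{eq:ratio} equals
\begin{equation}\label{eq:common}
\frac{\tr\bigl[(\widetilde F_A\otimes O)\,\Omega(\lambda_b,v_b)\bigr]}{\tr\Omega(\lambda_b,v_b)}+O(2^{-\kappa}).
\end{equation}
The operator $\widetilde F_A\otimes O$ acts on at most $5r$ positions. Since the pairs are $5r$-matched, the fraction is the same for $b=0$ and $b=1$. The reduction evaluates it at $b=0$ for each of the $O(n^r)$ strings. As $n=\Theta(\kappa^{10})$, the error is below $2^{-n^c}$ for any fixed $c<1/10$.
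\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Keep the ring and the pairs $(\lambda_b,v_b)$. Let $\kappa$ be a large power of $16$, and put $\eta=\kappa^{-1/4}$. Take a circuit that always accepts, and whose input is a bit $a$ together with random bits. From disjoint random bits, it outputs a string $x$ with law within $O(2^{-\kappa})$ of $w_a$, and independent signs $y_1,\dots,y_\kappa$ of mean $(-1)^a\eta$. Proposition~\ref{prop:private} with $R=4r$ gives a system of size at most $S=\Theta(\kappa\log\kappa)$.

To define $H(\mu^b)$, apply Proposition~\ref{prop:lattice} with the field $(-1)^b\eta$ on every $y_i$, and add $(\lambda_b/\beta)K$. Then $\|\mu^0-\mu^1\|_\infty>2\eps$ by \eqref{eq:gap}.

Under $\mathcal D$, the events $a=b$ and $a\ne b$ have weights proportional to $(1+\eta^2)^\kappa$ and $(1-\eta^2)^\kappa$. Hence $a=b$ except with probability at most $e^{-2\sqrt\kappa}$. Given $a=b$, the law of $x$ is within $O(2^{-\kappa})$ of $w_b$, and the $y_i$ are independent of $x$ and of each other, with means $O(\eta)$. The fields reweight only the circuit input, so Proposition~\ref{prop:private}(b) still applies.

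Now repeat the derivation of \eqref{eq:common}. The function $\widetilde F_A$ depends in addition on the fields and on at most $4r$ of the $y_i$. At a cost of $O(\eta)$, we may set the fields in $F_A$ to zero and average these $y_i$ uniformly. The resulting fraction does not depend on $b$. The two expectation values therefore differ by $O(\kappa^{-1/4})$, which is below $n^{-c}$ for any fixed $c<1/40$.
\end{proof}

\section{Discussions}

In classical lattice models, the order of marginals needed for efficient inference is determined by the geometry. We have shown that in quantum models it also depends on the temperature and on the accuracy, already in two dimensions.

Two limitations should be noted. First, the ring is chosen by a genericity argument, and we obtain no explicit bounds on $\beta_1(r,\eps)$ or $\eps_1(r)$. The rate at which $r^*(\beta,\eps)$ grows remains open. Second, the theorems concern algorithms that receive approximate expectation values and must succeed on every input within the tolerance. An algorithm that measures every qubit separately and multiplies many outcomes from the same copy obtains marginals of higher order, and is not covered. The sample complexity of efficient algorithms of that kind is an interesting question for future work.

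\appendix

\section{Proofs for the Flux Ring}

\subsection{Choice of Phases}

Let $q$ be a large even integer, and set
\[
Q=2^q,\qquad \omega=e^{2\pi i/Q},\qquad L=(r+1)q,\qquad D=(2r+2)(4L)^r .
\]
For $f\in\Z_Q$, let $|f|$ be its distance from $0$. Put $a_j=o\cdot2^{\,j\bmod q}$ for an odd number $o$. Let $\Psi\subset\Z_Q$ be the set of sums of at most $r$ terms of the form $\pm a_j$.

\begin{lemma}\label{lem:phases}
For large $q$, one can choose $o$ so that $|\psi-\psi'|\ge2D^2$ for all distinct $\psi,\psi'\in\Psi$.
\end{lemma}

\begin{proof}
Each difference equals $o\chi$, where $\chi$ ranges over a fixed set of at most $(2q+1)^{2r}$ residues. Suppose $\chi\ne0$ has $2$-adic valuation $k$. For a random odd $o$, the residue $o\chi$ is uniform on the $Q/2^{k+1}$ odd multiples of $2^k$. At most $4D^2/2^k$ of these are within $2D^2$ of zero. The failure probability is thus at most $8D^2(2q+1)^{2r}/2^q$, which tends to zero.
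\end{proof}

Fix such an $o$, and let $I=\{0,\dots,D^2-1\}\subset\Z_Q$. We may assume $D^2<Q/2$.

\subsection{Reduction to the Total Flux}

The total flux is $\Phi(s)=\sum_ja_js_j\in\Z_Q$. Let $K_f$ be the operator \eqref{eq:ring} with the phase $\omega^{a_js_j}$ replaced by $1$ for $j<L$ and by $\omega^f$ for $j=L$. Then
\begin{equation}\label{eq:gauge}
K(s)=G_sK_{\Phi(s)}G_s^\dagger,\qquad G_s=\prod_{j}\omega^{(\sum_{i<j}a_is_i)\hat n_j}.
\end{equation}
The term $X_1$ is preserved because $G_s$ acts trivially on qubit $1$.

For an operator $B$ on the ring, let $\obs_f(B)$ be the vector with coordinates
\[
\cos(2\pi\nu f/Q)\tr(OB),\qquad \sin(2\pi\nu f/Q)\tr(OB),
\]
where $0\le\nu\le r$ and $O$ is a Pauli string of weight at most $r$. There are at most $D$ coordinates. For $v\colon\Z_Q\to\mathbb R$, define
\[
\mathcal A_\lambda v=\Bigl(\sum_{f\in\Z_Q}v(f-\psi)\,\obs_f\bigl(e^{-\lambda K_f}\bigr)\Bigr)_{\psi\in\Psi}.
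\]
The shifts $\psi$ account for an observer who conditions on errors in the controls.

\begin{lemma}\label{lem:flux}
If $\mathcal A_{\lambda_0}v_0=\mathcal A_{\lambda_1}v_1$, then $(\lambda_0,v_0\circ\Phi)$ and $(\lambda_1,v_1\circ\Phi)$ are $r$-matched.
\end{lemma}

\begin{proof}
Fix a set $T$ of at most $r$ positions, values $x_T,s_T$, and a matrix unit $O=|u\rangle\langle u'|$ on the ring qubits in $T$. Summing over $x_{T^c}$ cancels $N$ against $N^{-1}$ outside $T$. The corresponding entry of the reduction of $\Omega(\lambda,v\circ\Phi)$ is therefore
\[
N_T(x_T,s_T)\sum_{y_T}N_T^{-1}(x_T,y_T)\sum_{s_{T^c}}v\bigl(\Phi(y_T,s_{T^c})\bigr)\tr\bigl(Oe^{-\lambda K(s)}\bigr).
\]
It suffices to show that the inner sum is a linear function of $\mathcal A_\lambda v$ whose coefficients do not depend on $\lambda$ or $v$.

We have $\Phi(y_T,s_{T^c})=\Phi(s)-\psi$, where $\psi=\sum_{j\in T}a_j(s_j-y_j)\in\Psi$. Also,
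\[
G_s^\dagger OG_s=\omega^{\sum_i\nu_ia_is_i}O,\qquad \nu_i=\sum_{j\in T,\,j>i}(u'_j-u_j)\in[-r,r].
\]
By \eqref{eq:gauge} and Fourier inversion, the inner sum equals $\sum_fv(f-\psi)\,c(f)\tr(Oe^{-\lambda K_f})$, where
\[
c(f)=\frac1Q\sum_{k\in\Z_Q}\omega^{-kf}\prod_{i\in T}\omega^{(k+\nu_i)a_is_i}\prod_{i\notin T}\bigl(1+\omega^{(k+\nu_i)a_i}\bigr).
\]
Split the positions into $r+1$ consecutive blocks of length $q$. Some block avoids $T$, and $\nu_i$ has a constant value $\nu$ on it. If $k+\nu\ne0$ in $\Z_Q$, this block contains an $i$ with $(k+\nu)a_i=Q/2$, so the last product vanishes. Thus $c(f)$ is a constant multiple of $\omega^{\nu f}$. Expanding $O$ in Pauli strings finishes the proof.
\end{proof}

\subsection{Monodromy of the Eigenvalues}

We now allow complex parameters. Replace $\bar t_j$ by an independent variable $t'_j$, and write $p=(t,t',h,g,\gamma)\in\mathbb C^{3L+2}$. Call $p$ \emph{Hermitian} if $t'=\bar t$ and $h,g,\gamma$ are real.

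Let $\mathcal P$ be the set of $p$ for which every $K_f(p)$, $f\in I$, has simple spectrum. It contains the point $p_0$ with $h_j=2^j$ and all other parameters zero. So $\mathcal P$ is the complement of a proper algebraic hypersurface, and is connected. Let $\widetilde{\mathcal P}\to\mathcal P$ be the covering whose points consist of $p\in\mathcal P$ and a choice of one eigenvalue of $K_f(p)$ for each $f\in I$.

We recall the Jordan--Wigner transformation \citep{LSM61}. If $g=\gamma=0$, then $K_f$ conserves $\sum_j\hat n_j$. Its eigenvalues in the $k$-particle sector are the sums over $k$-element subsets of the eigenvalues of the one-particle matrix, with the flux $\omega^f$ replaced by $(-1)^{k-1}\omega^f$. This is an algebraic identity, so it holds for complex parameters.

\begin{lemma}\label{lem:monodromy}
The covering space $\widetilde{\mathcal P}$ is connected.
\end{lemma}

\begin{proof}
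At $p_0$, the eigenvalues of each $K_f$ are labeled by strings $u\in\{0,1\}^L$. Continuation along loops gives a group $\mathcal G$ acting on $|I|$ copies of $\{0,1\}^L$. Let $\mathcal G_f$ be the normal subgroup acting trivially on every copy other than $f$. It suffices to show that each $\mathcal G_f$ is transitive on copy $f$.

The loops below lie in complex lines that meet $\mathcal P$. Such a line has only finitely many points outside $\mathcal P$, and the loops are chosen to avoid them.

We first show that $\mathcal G$ is doubly transitive on each copy. Consider three kinds of loops.
\begin{itemize}
\item For $j<L$, vary only $t_j=t'_j=w$. The two strings that agree outside $\{j,j+1\}$ and have $u_j\ne u_{j+1}$ form a block, with eigenvalues $\mathrm{const}\pm\sqrt{(h_j-h_{j+1})^2/4+w^2}$. The other eigenvalues are constant. A loop around one branch point exchanges bits $j$ and $j+1$.
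\item Vary only $\gamma$. The eigenvalues are $\mathrm{const}\pm\sqrt{1+\gamma^2}$, and a loop around $\gamma=i$ flips bit $1$.
\item Increase $g$ from $0$ to $1$, which keeps the spectrum simple, and then vary $\gamma$. The square roots become $\sqrt{(2+u_2)^2/4+\gamma^2}$. Loop around $\gamma=3i/2$ alone, and return to $g=0$. This replaces $u_1$ by $u_1\oplus u_2$.
\end{itemize}
These maps generate the affine group of $\mathbb F_2^L$, which is doubly transitive. A nontrivial normal subgroup of a doubly transitive permutation group is transitive. So it remains to prove that $\mathcal G_f$ is nontrivial.

Starting from $p_0$, set every $t_j=w$ and keep $t'=0$. Let $P(E)=\prod_j(E-h_j)$. Since $L$ is even, the $k$-particle eigenvalues of $K_f$ are sums of $k$ roots of
\begin{equation}\label{eq:roots}
P(E)=(-1)^{k-1}\omega^fw^L .
\end{equation}
The roots of $P$ are real and distinct, so its critical values are real and nonzero. Choose $w_*$ such that $\omega^fw_*^L$ is a critical value. A small loop around $w_*$ permutes the one-particle eigenvalues of $K_f$ nontrivially.

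For any other $f'\in I$, the number $\omega^{f'-f}$ is not real. Hence $\pm\omega^{f'}w_*^L$ are not critical values, and by \eqref{eq:roots} all eigenvalues of $K_{f'}$ are holomorphic near $w_*$. The loop thus gives a nontrivial element of $\mathcal G_f$.
\end{proof}

\subsection{Ground States Span All Statistics}

For $J\subseteq\Z_Q$, let $U_J(p)$ be the span of the vectors $\obs_f(K_f(p)^k)$ with $f\in J$ and $k\ge0$. Write $U(p)=U_{\Z_Q}(p)$. For Hermitian $p\in\mathcal P$ and $f\in I$, let $\Pi_f$ be the ground state projector of $K_f(p)$.

\begin{lemma}\label{lem:span}
For an open dense set of Hermitian $p$, the vectors $\obs_f(\Pi_f)$, $f\in I$, span $U(p)$.
\end{lemma}

\begin{proof}
Let $d(J)=\max_p\dim U_J(p)$. These maxima are attained simultaneously outside a proper algebraic subset. Increasing $f$ by one is equivalent to replacing $(t_L,t'_L)$ by $(\omega t_L,\omega^{-1}t'_L)$ and rotating the cosine and sine coordinates. Therefore $d(J+1)=d(J)$.

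Let $d_k$ be the common value of $d$ on intervals of length $k$. Since $1\le d_1\le d_2\le\dots\le D$, there is $k\le D$ with $d_k=d_{k+1}$. Fix $p\in\mathcal P$ attaining all the maxima. Two intervals of length $k$ that differ by a shift of one then span the same space as their union. It follows that every interval of length $k$, and hence every interval of length $D$, spans $U(p)$.

For $f\in I$, the space $U_{\{f\}}(p)$ is spanned by the images under $\obs_f$ of the eigenprojectors of $K_f(p)$. Split $I$ into $D$ intervals of length $D$ and visit them in order. Unless the vectors chosen so far span $U(p)$, the current interval contains an $f$ and an eigenprojector whose image lies outside their span. Choose that projector, and make arbitrary choices at the other values of $f$. This gives a point of $\widetilde{\mathcal P}$ at which the chosen vectors have rank $d(\Z_Q)$.

The chosen projectors are holomorphic functions on $\widetilde{\mathcal P}$, and we have found a minor of order $d(\Z_Q)$ that is nonzero at one point. By Lemma~\ref{lem:monodromy}, it does not vanish identically on any open set. After a linear change of coordinates, the Hermitian parameters form $\mathbb R^{3L+2}\subset\mathbb C^{3L+2}$. So the minor cannot vanish on an open set of Hermitian parameters on any sheet, and in particular on the sheet of ground states. Wherever it is nonzero, the ground state vectors span $U(p)$, since they lie in $U(p)$ and $\dim U(p)\le d(\Z_Q)$.
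\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
Choose $t$ with $4\eps<t<2$, and start from $t_j=t'_j=t$ and $h=g=\gamma=0$. By the Jordan--Wigner transformation, the lowest energy in the $k$-particle sector of $K_f$ is
\[
-2t\,\frac{\sin(\pi k/L)}{\sin(\pi/L)}\cos\frac{2\pi|f|}{QL}.
\]
The ground energy $E_0(f)$, attained at $k=L/2$, is strictly increasing in $|f|$. Its oscillation is $2t\tan(\pi/2L)$. For large $q$, Lemma~\ref{lem:phases} therefore gives
\begin{equation}\label{eq:landscape}
\max E_0-\min E_0<\tfrac14,\qquad
E_0(f+\psi-\psi')>E_0(f)\quad(f\in I,\ \psi\ne\psi'\in\Psi).
\end{equation}
All Pauli coefficients of $K$ have modulus at most $t/2<1$. On a link with $a_j=Q/2$, the term $Z_{s_j}X_jX_{j+1}$ has coefficient $-t/2$, of modulus greater than $2\eps$.

These strict inequalities survive a small perturbation. Move to a nearby Hermitian point, with rational real and imaginary parts, at which Lemma~\ref{lem:span} holds. All spanning vectors are now real, so we regard $U=U(p)$ as a real space. Since $e^{-\lambda K_f}$ is a real polynomial in $K_f$, the map $\mathcal A_\lambda$ takes values in $U^\Psi$.

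The sets $I-\psi$, $\psi\in\Psi$, are disjoint. For $c\in\mathbb R^{\Psi\times I}$, define a function on $\Z_Q$ by
\[
v_{\lambda,c}=e^{\lambda(\min E_0-1/4)}+\sum_{\psi\in\Psi}\sum_{f\in I}c_{\psi,f}\,e^{\lambda E_0(f)}\,\mathbf 1_{\{f-\psi\}} .
\]
As $\lambda\to\infty$, the contribution of the constant term to $\mathcal A_\lambda v_{\lambda,c}$ tends to zero. By \eqref{eq:landscape}, so does the contribution of $c_{\psi',f}$ to each component $\psi\ne\psi'$. The affine maps $c\mapsto\mathcal A_\lambda v_{\lambda,c}$ therefore converge to the linear map
\[
\mathcal Bc=\Bigl(\sum_{f\in I}c_{\psi,f}\obs_f(\Pi_f)\Bigr)_{\psi\in\Psi}.
\]
By Lemma~\ref{lem:span}, $\mathcal B$ is onto $U^\Psi$. Hence, for all large $\lambda$, the equation $\mathcal A_\lambda v_{\lambda,c}=\mathcal B\mathbf 1$ has a solution $c$ with all entries in $[\frac12,2]$. The resulting function is positive, and by \eqref{eq:landscape} its maximum is at most $1+2e^{\lambda/2}$ times its minimum. The right-hand side $\mathcal B\mathbf 1$ does not depend on $\lambda$, so Lemma~\ref{lem:flux} proves (a).

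The same argument shows that $\mathcal A_\lambda$ is onto $U^\Psi$ for large $\lambda$. Its minors are analytic in $\lambda$, so it is onto in a neighborhood of some rational $\lambda_0\in(0,1)$. Take $v_0\equiv1$. As $\lambda_1\downarrow\lambda_0$, the equation $\mathcal A_{\lambda_1}v_1=\mathcal A_{\lambda_0}v_0$ has solutions $v_1\to1$. This proves (b).

In both cases the functions are obtained by solving a fixed nonsingular subsystem of linear equations. Its entries are formed from algebraic numbers and their exponentials, which gives the claim on computability.
\end{proof}

\section{Proofs for Private Constraints}

\begin{proof}[Proof of Proposition~\ref{prop:private}]
Write the circuit with NAND gates. Represent each wire $a$ by shares $a_1,\dots,a_{2R+1}$ whose parity is its value. For a gate $c=\mathrm{NAND}(a,a')$, introduce variables $p_{ij}$, the constraints $p_{ij}=a_ia'_j$, and the parity equation
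\[
\bigoplus_{i,j}p_{ij}\oplus\bigoplus_ic_i=1 .
\]
Add a parity equation saying that the accept wire is $1$. For each output, add a variable and a parity equation equating it with the value of its wire. Call all these variables \emph{primary}. The solutions with a given accepted input are obtained by choosing the shares of each wire independently, subject to its value.

Each parity equation $y_1\oplus\dots\oplus y_k=e$ has $k>R$ terms. To express it by ternary constraints, put a new variable on every edge of the complete graph on $\{1,\dots,k\}$. Require the parity of the edges at vertex $i$ to be $y_i$, or $y_1\oplus e$ when $i=1$. Compute each of these parities by running sums. The vertex equations are solvable exactly when the original equation holds, and the number of solutions is then always the same. This proves (a).

Given the primary variables, the edge variables of different equations are independent. For a proper subset $B$ of the vertices, the edges incident to $B$ are uniform subject to the equations at $B$. Indeed, the remaining complete graph is connected, so each such partial assignment has the same number of extensions. The law of these edges thus depends only on $(y_i)_{i\in B}$.

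Assign each edge variable to one of its endpoints, and each running sum to its vertex. We conclude that the conditional law of any $R$ variables depends on at most $R$ primary variables. Each of these is an output or a function of at most two shares. Any $2R$ shares are independent and uniform, whatever the input. This proves the independence claim in (b). Only a constant number of variables are involved, so the law can be computed by enumeration.
\end{proof}

\section{Proofs for the Lattice Realization}

\subsection{Storing One Bit}

We recall three standard facts about the ferromagnetic Ising model with unit couplings and zero field on finite subgraphs of $\Z^2$. The constant $\beta_0$ is taken sufficiently large, and $\beta\ge\beta_0$.
\begin{itemize}
\item[(I1)] The spins can be sampled by drawing a set of open edges from the random-cluster measure and giving each cluster an independent uniform sign. This measure dominates independent percolation in which each edge is closed with probability $2e^{-2\beta}$ \citep[Chapters 1 and 3]{Gri06}.
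\item[(I2)] With plus boundary conditions on any domain containing the box of radius $\ell$ about $u$, the mean of $\sigma_u$ lies in $[\theta,\theta+e^{-\ell}]$. Here $\theta=(1-\sinh^{-4}2\beta)^{1/8}\ge0.9$ is the spontaneous magnetization (\citealp[Chapters 3 and 5]{FV17}; \citealp{Yan52}).
\item[(I3)] With free boundary conditions on a connected graph, $\E\sigma_B$ is computable to $k$ bits in time polynomial in $k$ and the size of the graph. For even $|B|$, write $\sigma_B$ as a product of edge terms. Then $\E\sigma_B$ is a ratio of weighted sums over even subgraphs of a planar graph, and these sums are Pfaffians \citep{Fis66}.
\end{itemize}

A \emph{tile} is a box of radius $2\ell$. Its \emph{annulus} is the part outside the concentric box of radius $\ell$. A \emph{cloud} is a connected induced subgraph $\Lambda\subset\Z^2$ containing a rectangle, its \emph{core}, which is partitioned into tiles. One of them is the reference tile. We give $\Lambda$ the Ising measure with free boundary conditions.

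By a circuit in an annulus we mean one that surrounds the inner box. If the reference annulus contains circuits of constant sign, and they all have the same sign, let $z(\sigma)$ be that sign. Otherwise let $z(\sigma)$ be the central spin of the reference tile. This function is odd. Hence $z$ is uniform and independent of the \emph{noise} $e=z\sigma$.

\begin{lemma}\label{lem:cloud}
Take any family of non-reference tiles. Keep the spins outside these tiles, and replace their central spins by conditionally independent signs of mean $\theta z$. The joint law of the outside spins and the central spins changes by at most $2|\Lambda|e^{-\ell}$ in total variation.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that every rectangle in the core with at least $\ell$ rows has an open horizontal crossing, and every one with at least $\ell$ columns has an open vertical crossing. If $\mathcal E$ fails, there is a self-avoiding dual path of $\ell$ closed edges. By (I1), this has probability at most $O(|\Lambda|)(6e^{-2\beta})^\ell\le|\Lambda|e^{-\ell}$, where the implicit constant is absolute.

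On $\mathcal E$, all open paths in the core that meet $\ell$ rows or $\ell$ columns belong to one cluster, which we call the giant. Every annulus contains a circuit in the giant, and every circuit in an annulus meets the giant. So $z$ is the sign of the giant, and every annulus contains a circuit of sign $z$.

In each selected annulus, reveal the outermost circuit of sign $z$, if there is one, and all spins outside these circuits. When all the circuits exist, the Markov property shows that their interiors are independent Ising models with boundary condition $z$. By (I2), each central spin is then within $e^{-\ell}$ in total variation of a sign of mean $\theta z$. Adding the errors proves the lemma.
\end{proof}

\subsection{Layout and Marginals}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Set $M=40S$, $\ell=S^3$, and $W=M(4\ell+1)$. Partition a square of side $SW$ into tiles.

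\emph{Clouds.} Give each variable a vertical strip of width $W$ in the first layer. Give each constraint a horizontal strip of height $W$, and use the other three layers of that strip for copies of its variables. Each of these at most $4S$ rectangles is the core of a cloud, with a corner tile as reference. We put the term $-Z_uZ_{u'}$ on every edge inside a cloud. Impose each constraint on the copies, and add a constraint equating each copy with its original. This does not change the solutions.

The distinguished variables occupy the first $L$ vertical strips, in the order $x_1,x_L,x_2,x_{L-1},\dots$. We extend their clouds downward by tapering tails. Number the rows of the tails $y=0,\dots,L(W-3)$, the last being the bottom row of the square. In row $y$, the $i$-th tail occupies the columns in
\[
\bigl((i-1)(3+y/L),\ i(3+y/L)\bigr].
\]
The tails are disjoint and connected. The spin $s_j$ is the rightmost spin in row $0$ of the tail of $x_j$. Cyclically consecutive spins $s_j$ are then at distance at most six, and the other layers are idle there. Everything fits in a square with $n=\Theta(S^{10})$ qubits.

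\emph{Noise at the tips.} Consider the cloud of $x_j$ in isolation, and let $\delta_j$ be the probability that $s_j$ differs from $z$. Let $\mathcal C$ be the event that $s_j$ is joined by an open path to the $\ell$-th row of the core. On $\mathcal C\cap\mathcal E$, the spin $s_j$ lies in the giant. By (I1),
\[
1-2\delta_j\ge\Pr(\mathcal C)-2\Pr(\mathcal E^c).
\]
A minimal edge cut separating $s_j$ from that row is a self-avoiding dual path or cycle. It meets the paths running up both sides of the cloud. At height $y$ in the tail, these are $\Omega(y/L)$ apart, and the total height is $O(LW)$. So a cut with $k$ edges lies within distance $O(Lk)$ of $s_j$, and there are $O(L^2k^23^k)$ such cuts, with absolute implicit constants. By (I1) and the Harris inequality,
\[
\Pr(\mathcal C)\ge\prod_{\text{cuts}}\bigl(1-(2e^{-2\beta})^{|\text{cut}|}\bigr)\ge\exp(-CL^2e^{-2\beta})
\]
for an absolute constant $C$. Since $\Pr(\mathcal E^c)\to0$ as $S\to\infty$, part (a) follows with $C_L=2CL^3$.

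\emph{Interactions between clouds.} We define a list of factors $\bar g_a(z)$. For each constraint, with indicator function $\chi$, take $M$ copies of $1+\chi/4$. For each original variable, take $1+\eta_vz_v$. There are at most $5SM$ factors.

Under the law proportional to $\prod_a\bar g_a(z)$, a non-solution has at most $(4/5)^M(5/3)^S$ times the weight of any solution. There are at most $2^{4S}$ assignments, so this law is within $2^{-S}$ of $\mathcal D$.

Assign to each factor its own non-reference tile, among those in which all of its clouds overlap. This is possible because each $W\times W$ square has $M^2$ tiles and needs to host at most $2M+1$ factors. Extend $\bar g_a$ multilinearly, and define a function of the central spins $\sigma^{(a)}$ of its clouds in this tile by
\[
g_a=\bar g_a\bigl(\sigma^{(a)}/\theta\bigr).
\]
Then $|g_a-1|\le\theta^{-3}/4\le1/2$. Add $-\beta^{-1}\ln g_a$ to the Hamiltonian. These terms act at distinct single sites and have Pauli coefficients in $[-1,1]$. The Gibbs distribution $\pi$ is the product of the cloud measures, reweighted by $\prod_ag_a$. By multilinearity, $g_a$ has mean exactly $\bar g_a(z)$ if its arguments are independent with means $\theta z_v$.

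\emph{Marginals.} If $A$ contains an idle spin, take $F_A=0$. Otherwise, let $\mathcal N$ be the set of factors whose tiles contain a site of $A$, so that $|\mathcal N|\le r$. Apply Lemma~\ref{lem:cloud} in every cloud to the tiles of the factors outside $\mathcal N$. The quantities $\sigma_A$, $s$, $z$, and $g_a$ for $a\in\mathcal N$ depend only on spins outside these tiles. Writing $\E_0$ for the product of the cloud measures, we get
\[
\E_0\Bigl[\sigma_A\phi(s)\prod_ag_a\Bigr]
=\E_0\Bigl[\sigma_A\phi(s)\prod_{a\in\mathcal N}\frac{g_a}{\bar g_a(z)}\prod_a\bar g_a(z)\Bigr]
+O\bigl(ne^{-\ell}(3/2)^{5SM}\bigr).
\]
Divide by the same identity for $A=\emptyset$ and $\phi=1$, whose main term is at least $(3/4)^{5SM}$. The resulting error is $O(ne^{-S^3}2^{200S^2})=O(2^{-S})$. Under $\E_0$, the vector $z$ is uniform and independent of the noise. Therefore
\[
\E_\pi[\sigma_A\phi(s)]=\E\Bigl[\phi(s)\,\sigma_A\prod_{a\in\mathcal N}\frac{g_a}{\bar g_a(z)}\Bigr]+O(2^{-S}),
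\]
where on the right $z\sim\mathcal D$, and the spins of each cloud are its value $z_v$ times independent noise. In particular, $s\sim N(x,\cdot)$.

The quantity $\sigma_A\prod_{a\in\mathcal N}g_a/\bar g_a(z)$ involves at most $4r$ clouds. Let $V$ be the set of their original variables, and let $F_A$ be its conditional expectation given $z$ and $s$. The noises of different clouds are independent, so $F_A$ depends only on $z_V$ and $s_V$. It is bounded by $2^r$. A field enters only through a ratio $g_a/\bar g_a=1+O(|\eta_v|)$. This proves (b).

Finally, $N$ and $F_A$ are determined by a constant number of noise moments $\E\,e_B$ in individual clouds, with $|B|\le4r+1$. Conditioning on $s$ is harmless, because each value of a tip has conditional probability bounded below by a constant. For even $|B|$ we have $\E\,e_B=\E\sigma_B$. For odd $|B|$, take a non-reference tile avoiding $B$, with center $u$. Lemma~\ref{lem:cloud} gives
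\[
\E\,e_B=\E[z\sigma_B]=\theta^{-1}\E[\sigma_u\sigma_B]+O(ne^{-\ell}).
\]
Part (c) now follows from (I3).
\end{proof}

\end{document}
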